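# Consensus and Global Optimality in Collaborative Nonconvex Learning: Rings Select the Best Model, Expanders Cannot

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang, Balu, Hegde and Sarkar asked whether the weight between consensus and gradient steps can be set so that all agents agree on a nearly optimal model, and not on a poor one. We answer this for general smooth nonconvex losses, and the answer depends on the network.

On a large ring, their generalized consensus algorithm (g-CDSGD), with an explicit schedule for its trade-off parameter, performs model selection. If any arc holding a fraction $p$ of the agents starts from a good model, the average loss of the whole network ends at most $\varepsilon$ above the loss of that model, whatever barriers lie in between. No loss is evaluated and no noise is injected. For fixed $p$, polynomially many agents and iterations suffice. With random initialization this gives global $\varepsilon$-optimality in $\exp(O(d^2\log^2(1/\varepsilon)))$ iterations in dimension $d$, and consensus at the global minimizer when it is well separated.

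Conversely, for every spectral gap there is a one-dimensional loss that defeats every schedule with stable step sizes, on every network with that gap. The positive result rests on a localized Lyapunov function whose weight spreads by the heat equation.

## 1 Introduction

In collaborative learning, agents with private data alternate between gradient steps and averaging with their neighbors. Jiang et al. [1] identified two ways in which this can fail. With little averaging, the agents settle on different models. With much averaging, they agree on a model $\hat\theta$ that may be far from the optimum $\theta_*$. They introduced g-CDSGD, in which a parameter $\omega$ interpolates between pure averaging and pure local training, and asked whether both failures can be avoided.

For strongly convex losses the question is one of rates. For nonconvex losses it is qualitative, since $\hat\theta$ may be a poor local minimum. The nonconvex guarantees in [1, 2, 3] bound a gradient norm, so they do not distinguish $\hat\theta$ from $\theta_*$. They also improve as the spectral gap of the network grows. We show that when the value of the loss is the criterion, the ranking of networks can be reversed.

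**Our contributions:** We keep the g-CDSGD update and choose only how $\omega$ varies in time. Specifically, we:

- (**Algorithmic**) give an explicit schedule that gradually relaxes consensus (Algorithm 1);
- (**Theoretical**) prove that on a ring, for every smooth Lipschitz loss, one run does as well as the best of the centralized gradient flows started from its initial arcs, with stochastic gradients and heterogeneous data (Theorem 1);
- (**Theoretical**) deduce global optimality in time quasi-polynomial in $1/\varepsilon$, and consensus at a well-separated global minimizer (Theorem 2);
- (**Theoretical**) prove that no family of networks with a constant spectral gap has the property in Theorem 1, under any schedule of $\omega$, stable step sizes and numbers of consensus steps (Theorem 3).

**Table 1:** Guarantees for gradient dynamics on general nonconvex losses, in fixed dimension.

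| Method | Decentralized | Injected noise | Guarantee | Iteration bound |
|---|---|---|---|---|
| Consensus SGD [1, 2, 3] | Yes | No | Small gradient | None for the loss value |
| Distributed annealing [4] | Yes | Yes | Global minimum | Asymptotic |
| Langevin SGD [5] | No | Yes | Global minimum | Exponential in $1/\varepsilon$ |
| This paper, ring | Yes | No | Best of $n$ starts | $\mathrm{poly}(1/\varepsilon)$ for fixed $n$ |
| This paper, ring | Yes | No | Global minimum | $\exp(O(\log^2(1/\varepsilon)))$ |

These results describe what averaging and gradient steps do by themselves. A protocol that evaluates and compares losses can select the best candidate directly, and we claim no gain in oracle complexity over it. Our theorems need large rings, and the constants are far from practical.

**Related work:** Swenson et al. [4] prove asymptotic global convergence of a distributed method by adding slowly decaying Gaussian noise. Finite-time bounds for such dynamics are exponential in the inverse temperature, which has to be of order $d/\varepsilon$ or more [5]. Consensus-based particle methods, including a recent decentralized version [6], use function values. Other work shows that global consensus is unnecessary for fast training [7] and that disagreement favors flat minima [8, 9]. Wang and Johansson [9] also weaken consensus over time, and analyze a locally linearized model.

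The mechanism behind Theorem 1, a deeper well invading a shallower one, is classical for reaction-diffusion equations [10, 11]. It also underlies spatial coupling in coding theory [12]. The closest formulation is that of Takeuchi et al. [13], who study a continuum approximation with the boundary pinned at the optimum. These results are asymptotic and use structure such as a comparison principle, nondegenerate wells or pinning. We use none of these, and our seed need not be a local minimum.

We borrow the localized energy identity for gradient systems, as used by Bethuel et al. [14], and the idea of a heat-kernel weight from Struwe [15]. Struwe's kernel runs backward in time and concentrates. Ours runs forward and spreads, and the schedule pays for the spreading. The contrast between rings and well-connected graphs has a precedent in noisy two-strategy coordination games [16, 17].

**Outline:** Section 2 sets up the problem. Section 3 gives the algorithm and the Lyapunov function, Section 4 the main results, and Section 5 open questions. All proofs are in Section A.

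## 2 Problem Formulation

There are $N$ agents. Agent $j$ has a loss $f_j:\mathbb R^d\to\mathbb R$, and the common objective is
$$f(\theta)=\frac1N\sum_{j=1}^N f_j(\theta).$$
We write $|\cdot|$ for the Euclidean norm, $\Theta_k=(\theta_k^j)_j$ for the models at iteration $k$, and $s_k$ for their mean. Given a symmetric doubly stochastic matrix $\Pi$, the g-CDSGD update [1] with a varying parameter $\omega_k\in[0,1]$ is
$$\Theta_k=(1-\omega_k)\,\Pi\Theta_{k-1}+\omega_k\,(\Theta_{k-1}-\alpha\,\mathbf g_k).\tag{1}$$
Here $\Pi$ acts on the agent index, and $\mathbf g_k(j)$ is a stochastic gradient of $f_j$ at $\theta^j_{k-1}$. Fix constants $\gamma,h,R\ge1$.

**Assumption 1.** Each $\nabla f_j$ is $\gamma$-Lipschitz and has norm at most $h$. Also $f\ge0$, and $|\theta_0^j|\le R$ for all $j$.

**Assumption 2.** Given the past, the vectors $\mathbf g_k(j)$ are independent across $j$, unbiased, and of norm at most $h$.

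Exact gradients satisfy Assumption 2. The positive results use the following network.

**Assumption 3.** The agents occupy the ring $\mathbb Z/N\mathbb Z$, with $\pi_{jl}=1/3$ for $l\in\{j-1,j,j+1\}$. The $N$ losses are assigned to the positions in uniformly random order, independently of the initial models.

Beyond Assumption 1, the losses need not resemble each other. The random order ensures that long arcs hold representative data.

**Definition 1.** A model $\theta^\circ$ is a *$p$-seed* if at least $pN$ consecutive agents start at $\theta^\circ$.

Let $\Phi_T(\theta)$ be the solution at time $T$ of the centralized gradient flow $\dot x=-\nabla f(x)$, $x(0)=\theta$. Then $f(\Phi_T(\theta))\le f(\theta)$, with equality at $T=0$.

## 3 Proposed Algorithm

### 3.1 Relaxing consensus

Fix $\varepsilon,p\in(0,1]$ and $T\ge0$. Choose
$$\kappa\ge\max\{\kappa_0,\gamma,h,R,f(0),1/\varepsilon,1/p,e^{\gamma T}\},\qquad M=\kappa^{\log(2/p)}.$$
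We require
$$N\ge d\,M^{C_0}.\tag{2}$$
The absolute constants $C_1$ (used below), $\kappa_0$ and $C_0$ are fixed in that order in Section A. Set
$$A=2000\log\kappa,\quad k_1=N^2/A,\quad k_0=\lceil p^2k_1\rceil,\quad K=\lceil N^2\log\kappa\rceil,\quad K'=K+\lceil N^2\log N\rceil,$$
$$\bar\omega_k=\frac{\kappa^{12}}{N^2}\left(\frac{1+k_1/k_0}{1+k_1/k}\right)^{2C_1A}\qquad(k\ge k_0).$$

> **Algorithm 1: g-CDSGD with relaxing consensus.** Run (1) with $\alpha=1/\kappa$ in three phases.
>
> 1. *Local training.* For $1\le k\le k_0$, use $\omega_k=\kappa T/k_0$.
> 2. *Selection.* For $k_0<k\le K$, use $\omega_k=\bar\omega_k$.
> 3. *Agreement.* For $K<k\le K'$, use $\omega_k=0$.

In the second phase, $\omega_k$ grows like a power of $k$ and then levels off. All agents use the same schedule. It does not depend on where the good seed is or on what its loss is.

### 3.2 Tools for convergence analysis

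We write $X\lesssim Y$ if $X\le M^CY$ for an absolute constant $C$ that does not depend on $C_0$. For a function $u$ on the ring, define
$$\langle u\rangle=\tfrac1N\textstyle\sum_ju(j),\quad \|u\|=\langle|u|^2\rangle^{1/2},\quad Du(j)=u(j+1)-u(j),\quad \Delta u(j)=Du(j)-Du(j-1).$$
For a positive weight $w$ on the ring, let $\bar w(j)=(w(j)+w(j+1))/2$. Our Lyapunov function is
$$V_{w,\eta}(u)=\langle w\,f(u)\rangle+\frac1{2\eta}\mathcal D_w(u),\qquad \mathcal D_w(u)=\langle\bar w\,|Du|^2\rangle.$$
With identical losses, $w\equiv1$ and $\eta=3\alpha\omega/(1-\omega)$, this is a multiple of the Lyapunov function of [1]. We will instead start with $w$ concentrated on the seed and end with $w$ uniform.

A continuum calculation motivates this choice; the proofs do not rely on it. If $u_t=u_{xx}-\eta(t)\nabla f(u)$ on a circle, integration by parts gives
$$\frac{d}{dt}\int w\Big(f(u)+\frac{|u_x|^2}{2\eta}\Big)=-\frac1\eta\int w|u_t|^2+\int(w_t-w_{xx})f(u)+\frac1{2\eta}\int\Big(w_t+w_{xx}-\frac{\dot\eta}{\eta}w\Big)|u_x|^2.$$
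When $w$ solves the heat equation, the term containing $f$ vanishes. The last term is then nonpositive once $\dot\eta/\eta\ge2w_{xx}/w$. So if consensus is relaxed fast enough, the weighted energy cannot increase while the weight spreads over the ring.

The first lemma is the discrete version, with a gradient error $r$.

**Lemma 1.** *Let $u'=u+c\,(\Delta u-\eta(\nabla f(u)+r))$ with $0<c\le1/3$ and $\eta>0$. Suppose that $|\Delta w|\le\nu w$ and $\nu+\eta\gamma\le1$. Then*
$$V_{w,\eta}(u')-V_{w,\eta}(u)\le-c\langle\Delta w\,f(u)\rangle+\frac{\nu}{2\eta}\mathcal D_w(u)+\frac\eta2\langle w|r|^2\rangle+\max|Dw|\,\big(\|r\|\,\|Du\|+\gamma\|Du\|^2\big).$$

Next we define the weights. Let $\varphi_t(y)=(4\pi t)^{-1/2}e^{-y^2/(4t)}$, $\delta=\kappa^{-5}$, and
$$W(x,t)=\delta+\sum_{n\in\mathbb Z}\varphi_t(x+n).$$
Put $c_k=(1-\omega_k)/3$. For $k_0\le k\le K$, put
$$t_k=\frac1{N^2}\Big(\frac{k_0}6+\sum_{i=k_0+1}^kc_i\Big),\qquad w_k(j)=W(j/N,t_k),\qquad \eta_k=\frac{3\alpha\bar\omega_k}{1-\bar\omega_k},\qquad \nu_k=\frac{C_1N^2}{k(k+k_1)}.$$

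**Lemma 2.** *Suppose that (2) holds. Then for $k_0<k\le K$:*

*(a) $|\Delta w_k|\le\nu_kw_k$ and $|w_k-w_{k-1}|\le\nu_kw_k/3$;*

*(b) $w_k\lesssim1$, $|Dw_k|\lesssim N^{-1}$ and $|w_k-w_{k-1}-c_k\Delta w_k|\lesssim N^{-4}$;*

*(c) $\eta_k\ge(1+2\nu_k)\eta_{k-1}$.*

*Moreover, $w_K\ge1$.*

## 4 Analysis and Main Results

### 4.1 Convergence analysis on the ring

In this subsection, Assumptions 1–3 and (2) hold, and the iterates are those of Algorithm 1. Expectations are over the order of the losses and the gradient samples. We begin with the consensus bounds.

**Proposition 1** (Consensus)**.** *Almost surely, $\max_j|\theta_k^j|\lesssim1$ and $\|D\Theta_k\|\lesssim(k+1)^{-1/2}$ for $0\le k\le K$. After the third phase,*
$$\max_j|\theta^j_{K'}-s_K|\le N^{-3}.$$

The optimality bound is our main result.

**Theorem 1** (The best seed wins)**.** *For every $p$-seed $\theta^\circ$, whatever the initial models of the other agents,*
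$$\mathbb E\Big[\frac1N\sum_{j=1}^Nf(\theta_K^j)\Big]\le f(\Phi_T(\theta^\circ))+\varepsilon.$$
*If all the $f_j$ are equal, the factor $d$ in (2) can be dropped.*

*Remark 1.* The comparison is in the global loss $f$, which no agent can evaluate. Since $K=\lceil N^2\log\kappa\rceil$, selection takes the same order of time as computing an average on the ring to accuracy $1/\kappa$. For fixed $p$ and $T=0$, the required $N$ is linear in $d$ and polynomial in $\gamma,h,R,f(0),1/\varepsilon$. In particular, barrier heights enter only polynomially.

Taking $T>0$ costs a power of $e^{\gamma T}$. If the flow from $\theta^\circ$ converges exponentially fast to a global minimizer, then $T=O(\log(1/\varepsilon))$ suffices, and the cost stays polynomial in $1/\varepsilon$.

**Theorem 2** (Global optimality with consensus)**.** *Let $f$ have a global minimizer $\theta_*$ with $|\theta_*|\le R$, and write $f_*=f(\theta_*)$.*

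*(a) Divide the ring into $n$ arcs of at least $\lfloor N/n\rfloor$ agents. Start arc $i$ at a random point $x_i$ with $|x_i|\le R$, and take $p=1/(2n)$. Then, averaging also over the $x_i$,*
$$\mathbb E\langle f(\Theta_K)\rangle\le\mathbb E\min_{i\le n}f(\Phi_T(x_i))+\varepsilon.$$

*(b) Let the $x_i$ be independent and uniform in the ball of radius $R$, with $T=0$ and $n=\lceil(2hR/\varepsilon)^d\log(2hR/\varepsilon)\rceil$. Then*
$$\mathbb E\langle f(\Theta_K)\rangle\le f_*+3\varepsilon.$$
*The smallest $N$ allowed by (2) and the corresponding $K'$ are both $\exp(O(d^2\log^2\Lambda))$, where $\Lambda=\max\{2,\gamma,h,R,f(0),1/\varepsilon\}$.*

*(c) Suppose that $f(\theta)-f_*\ge H(|\theta-\theta_*|-\zeta)$ for all $\theta$, for some $H,\zeta>0$. Whenever $\mathbb E\langle f(\Theta_K)\rangle\le f_*+\varepsilon'$, we have*
$$\mathbb E\max_j|\theta^j_{K'}-\theta_*|\le\zeta+\varepsilon'/H+N^{-3}.$$

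*Remark 2.* The condition in (c) allows any number of local minima. If $\theta_*$ is the only global minimizer and $f$ grows linearly at infinity, compactness gives a valid $H$ for every $\zeta$.

Some such condition is needed for consensus. Take identical even losses with minimizers $\pm1$ and exact gradients, and start the two halves of an even ring at $1$ and $-1$. Then $\theta_k^{j+N/2}=-\theta_k^j$ under every schedule, so the agents can agree only at $0$.

### 4.2 Networks with a spectral gap

Let $\lambda=\max\{|\lambda_2(\Pi)|,|\lambda_N(\Pi)|\}$. For the lower bound we allow more freedom than in (1), including multiple consensus steps:
$$\Theta_k=(1-\omega_k)\Pi^{\tau_k}\Theta_{k-1}+\omega_k(\Theta_{k-1}-\alpha_k\mathbf g_k),\qquad \omega_k\in[0,1],\quad \alpha_k\in[0,1/\gamma],\quad \tau_k\in\mathbb N\cup\{\infty\}.\tag{3}$$
Here $\Pi^\infty$ is exact averaging, so (3) includes local training with periodic averaging. The parameters may be chosen with full knowledge of the loss and the iterates.

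**Theorem 3** (A spectral gap prevents selection)**.** *For every $\rho\in(0,1]$ there is a loss $f:\mathbb R\to[0,\infty)$, with $h=1$, $\gamma=12/\sqrt\rho$, linear growth at infinity, and unique global minimizer $\theta_*=1$ with $f(1)=0$, for which the following holds.*

*Let $\Pi$ be any symmetric doubly stochastic matrix with $1-\lambda\ge\rho$. Let every agent have loss $f$ and use exact gradients. Start any nonempty set $S_0$ of at most $10^{-8}\rho^3N$ agents at $\theta_*$, and the others anywhere in $[0,1/4]$. Then every run of (3) satisfies, for all $k$,*
$$\frac1N\sum_{j=1}^Nf(\theta_k^j)\ge\frac{\sqrt\rho}{16}\qquad\text{and}\qquad f(s_k)\ge\frac{\sqrt\rho}{16}.$$

*Remark 3.* Fix $\rho$, this loss, and $|S_0|=\lfloor10^{-8}\rho^3N\rfloor$. A constant fraction of the agents then holds the exact optimum. On any network with gap at least $\rho$, no placement of these agents and no schedule lets the optimum take over. Now place the same agents consecutively on a large ring. By Theorems 1 and 2(c), Algorithm 1, which is a special case of (3), brings every agent arbitrarily close to $\theta_*$. The conflict between consensus and optimality described in [1] is therefore unavoidable for (3) on expanders, and it can be resolved on the ring.

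## 5 Conclusion and Future Work

On a ring, gradually relaxing consensus makes g-CDSGD match the best model held by any sizable arc, for every smooth Lipschitz loss. This yields finite-time global optimality without injected noise or loss evaluations. A constant spectral gap rules out the same selection property.

Three questions remain open. We do not know whether the dependence on $1/p$ can be made polynomial. We have not determined which networks with vanishing gap share the property, higher-dimensional tori being the first case. We have also run no experiments, so the ring size at which the effect appears in practice is unknown.

## References

[1] Z. Jiang, A. Balu, C. Hegde, S. Sarkar. On consensus-optimality trade-offs in collaborative deep learning. arXiv:1805.12120, 2018.

[2] Z. Jiang, A. Balu, C. Hegde, S. Sarkar. Collaborative deep learning in fixed topology networks. *NIPS*, 2017.

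[3] X. Lian, C. Zhang, H. Zhang, C.-J. Hsieh, W. Zhang, J. Liu. Can decentralized algorithms outperform centralized algorithms? A case study for decentralized parallel stochastic gradient descent. *NIPS*, 2017.

[4] B. Swenson, S. Kar, H. V. Poor, J. M. F. Moura. Annealing for distributed global optimization. arXiv:1903.07258, 2019.

[5] M. Raginsky, A. Rakhlin, M. Telgarsky. Non-convex learning via stochastic gradient Langevin dynamics: a nonasymptotic analysis. *COLT*, 2017.

[6] S. Bellavia, M. Fornasier, G. Malaspina, T. Roith. Consensus of consensus: decentralized consensus-based optimization. arXiv:2611.27433, 2026.

[7] T. Vogels, H. Hendrikx, M. Jaggi. Beyond spectral gap: the role of the topology in decentralized learning. arXiv:2206.03093, 2022.

[8] T. Zhu, F. He, K. Chen, M. Song, D. Tao. Decentralized SGD and average-direction SAM are asymptotically equivalent. *ICML*, 2023.

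[9] Z. Wang, M. Johansson. Decentralized SGD with controlled disagreement finds flatter minima. arXiv:2602.02899, 2026.

[10] P. C. Fife, J. B. McLeod. The approach of solutions of nonlinear diffusion equations to travelling front solutions. *Arch. Rational Mech. Anal.* 65, 1977.

[11] E. Risler. Global convergence toward traveling fronts in nonlinear parabolic systems with a gradient structure. *Ann. Inst. H. Poincaré C* 25, 2008.

[12] S. Kudekar, T. Richardson, R. Urbanke. Threshold saturation via spatial coupling: why convolutional LDPC ensembles perform so well over the BEC. *IEEE Trans. Inf. Theory* 57, 2011.

[13] K. Takeuchi, T. Tanaka, K. Kasai. A potential theory of general spatially-coupled systems via a continuum approximation. arXiv:1301.5728, 2013.

[14] F. Bethuel, G. Orlandi, D. Smets. Slow motion for gradient systems with equal depth multiple-well potentials. arXiv:0909.5315, 2009.

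[15] M. Struwe. On the evolution of harmonic maps in higher dimensions. *J. Differential Geom.* 28, 1988.

[16] G. Ellison. Learning, local interaction, and coordination. *Econometrica* 61, 1993.

[17] A. Montanari, A. Saberi. The spread of innovations in social networks. *PNAS* 107, 2010.

[18] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.

## A Supplementary Materials

Throughout, $C$ denotes an absolute constant. The symbol $\lesssim$ is used finitely many times, and $C_0$ is chosen last. Hence, by (2), any quantity that is $\lesssim(d/N)^{1/4}$ can be made smaller than any fixed power of $1/M$.

Since $1+k_1/k_0\le(2/p)^2$, the power in the definition of $\bar\omega_k$ is at most $M^{8000C_1}$. Therefore, on their ranges of definition,
$$\omega_k,\ \eta_k,\ \nu_k\lesssim N^{-2},\qquad N^{-2}\lesssim\nu_k,\qquad N^2\lesssim k_0\le K\lesssim N^2.\tag{4}$$
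In particular $c_k\in[1/6,1/3]$, $\nu_k+\eta_k\gamma\le1$ and $k_0\le2p^2N^2/A$. As $\Pi=I+\Delta/3$, update (1) reads
$$\Theta_k=Q_k\Theta_{k-1}-\alpha\omega_k\mathbf g_k,\qquad Q_k=I+c_k\Delta.\tag{5}$$

We use Hoeffding's inequality [18] in the following form. Take $b$ numbers in $[-h,h]$, drawn independently or sampled without replacement from a finite population. Their mean deviates from its expectation by more than $s$ with probability at most $2e^{-bs^2/(2h^2)}$.

### A.1 Proofs of the main lemmas

**Proof of Lemma 1.** Let $v=u'-u$ and $z=\Delta u-\eta\nabla f(u)$, so that $z=v/c+\eta r$. Define
$$B(j)=\tfrac12\big(Dw(j)Du(j)+Dw(j-1)Du(j-1)\big).$$
Summation by parts gives $\langle\bar w\,Du\cdot Dv\rangle=-\langle v\cdot(w\Delta u+B)\rangle$. From $|Dv(j)|^2\le2|v(j)|^2+2|v(j+1)|^2$ we get
$$\mathcal D_w(v)\le\langle(4w+\Delta w)|v|^2\rangle\le(4+\nu)\langle w|v|^2\rangle.$$
Using the smoothness of $f$ and $\nu+\eta\gamma\le1$, we obtain
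$$V_{w,\eta}(u')-V_{w,\eta}(u)\le-\frac1\eta\langle w\,v\cdot z\rangle+\frac5{2\eta}\langle w|v|^2\rangle-\frac1\eta\langle v\cdot B\rangle.$$
Since $1/c\ge3$, the first two terms sum to at most
$$-\frac1{2\eta}\langle w|v|^2\rangle-\langle w\,v\cdot r\rangle\le\frac\eta2\langle w|r|^2\rangle.$$
The last term equals
$$-\frac c\eta\langle\Delta u\cdot B\rangle+c\langle\nabla f(u)\cdot B\rangle+c\langle r\cdot B\rangle.\tag{6}$$
We bound the three parts of (6) in turn.

For the first part, expanding $B$ gives the identity
$$\Delta u(j)\cdot B(j)=\frac{Dw(j)+Dw(j-1)}4\big(|Du(j)|^2-|Du(j-1)|^2\big)+\frac{\Delta w(j)}4|\Delta u(j)|^2.$$
Sum by parts, and use $|\Delta\bar w|\le\nu\bar w$ and $\langle w|\Delta u|^2\rangle\le4\mathcal D_w(u)$. This yields
$$-\langle\Delta u\cdot B\rangle=\tfrac12\langle\Delta\bar w\,|Du|^2\rangle-\tfrac14\langle\Delta w\,|\Delta u|^2\rangle\le\tfrac32\nu\,\mathcal D_w(u).$$
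As $c\le1/3$, the first part is at most $\nu\mathcal D_w(u)/(2\eta)$.

For the second part,
$$\langle\nabla f(u)\cdot B\rangle=\frac1N\sum_jDw(j)\;Du(j)\cdot\frac{\nabla f(u(j))+\nabla f(u(j+1))}2.$$
By smoothness, the inner product in the $j$th summand is within $\gamma|Du(j)|^2/2$ of $f(u(j+1))-f(u(j))$. Another summation by parts gives
$$\langle\nabla f(u)\cdot B\rangle\le-\langle\Delta w\,f(u)\rangle+\gamma\max|Dw|\,\|Du\|^2.$$

For the third part, $\langle r\cdot B\rangle\le\max|Dw|\,\|r\|\,\|Du\|$. Adding the bounds proves the lemma. ∎

**Proof of Lemma 2.** We have $W_t=W_{xx}$, and Poisson summation gives
$$W(x,t)=\delta+1+2\sum_{n\ge1}e^{-4\pi^2n^2t}\cos(2\pi nx).\tag{7}$$
Also $t_k\ge k/(6N^2)\ge t_*:=p^2/(6A)$. We first show that
$$|W_{xx}|\le\frac{CA}{t(1+At)}\,W\qquad(t\ge t_*).\tag{8}$$
Write $\varphi_t''(y)=\varphi_t(y)(z-\frac12)/t$ with $z=y^2/(4t)$. This gives $W_{xx}\ge-W/(2t)$, which is the required lower bound for $t\le1$. There are three ranges of $t$.

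- *Range $t_*\le t\le1/A$.* Use $z\le A+e^{(z-A)/2}$ and $\varphi_te^{z/2}=\sqrt2\,\varphi_{2t}$. The sum of a unimodal density over a translate of $\mathbb Z$ is at most one plus its maximum. Hence
$$tW_{xx}\le AW+\sqrt2\,e^{-A/2}(1+t_*^{-1/2})\le AW+\delta\le2AW,$$
because $e^{-A/2}=\kappa^{-1000}$ and $t_*^{-1/2}\le\kappa\sqrt{6A}$.

- *Range $1/A\le t\le1$.* It suffices to show $W_{xx}\le CW/t^2$. Take $|x|\le1/2$, so that $(x+n)^2\ge x^2$ for all $n$. Then
$$4t^2W_{xx}\le\sum_n(x+n)^2\varphi_t(x+n)\le\varphi_t(x)\sum_n(x+n)^2e^{-((x+n)^2-x^2)/4}\le CW.$$

- *Range $t\ge1$.* Here (7) gives $W\ge1/2$ and $|W_{xx}|\le C/t^2$.

This proves (8). By (7), $W$ and its first four $x$-derivatives are $\lesssim1$ in absolute value for $t\ge t_*$. Since $W_{tt}=W_{xxxx}$, Taylor's theorem at $(j/N,t_k)$ gives
$$|\Delta w_k-N^{-2}W_{xx}|\lesssim N^{-4},\qquad|w_k-w_{k-1}-c_kN^{-2}W_{xx}|\lesssim N^{-4}.\tag{9}$$
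Part (b) follows.

By (8) and $t_k\ge k/(6N^2)$,
$$N^{-2}|W_{xx}|\le\frac{36\,CN^2}{k(k+k_1)}\,w_k.$$
Set $C_1=72C$, with $C\ge1$ the constant in (8). The right side is then $\nu_kw_k/2$. By (4) and $w_k\ge\delta$, the errors in (9) are at most $\nu_kw_k/6$. This proves (a).

For (c), the sequence $\bar\omega_k$ is increasing, so Bernoulli's inequality gives
$$\frac{\eta_k}{\eta_{k-1}}\ge\frac{\bar\omega_k}{\bar\omega_{k-1}}=\Big(1+\frac{k_1}{(k-1)(k+k_1)}\Big)^{2C_1A}\ge1+2\nu_k.$$
Finally, $t_K\ge(\log\kappa)/6$, so (7) gives $w_K\ge1+\delta-3\kappa^{-6}\ge1$. ∎

### A.2 Proof of Proposition 1

Each $Q_k$ is a stochastic matrix. By (4) and (5), for $k\le K$,
$$|\theta_k^j|\le R':=R+h\alpha\sum_{i\le K}\omega_i\lesssim1.$$

The eigenvalues $\mu$ of $-\Delta$ lie in $[0,4]$, and $|1-c\mu|\le1-\mu/6$ for $c\in[1/6,1/3]$. Also $\|Du\|^2=-\langle u\cdot\Delta u\rangle$. So $D$ times a product of $m$ of the matrices $Q_i$ has operator norm at most
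$$\max_{0\le\mu\le4}\sqrt\mu\,e^{-m\mu/6}\le\frac2{\sqrt{m+1}}.$$
Unrolling (5) gives
$$\|D\Theta_k\|\le\frac{2R}{\sqrt{k+1}}+4h\alpha\sqrt k\,\max_{i\le k}\omega_i,\tag{10}$$
which is $\lesssim(k+1)^{-1/2}$ by (4).

The third phase preserves the mean. The eigenvalues of $\Pi$ other than $1$ are $1-\frac43\sin^2(\pi m/N)$ for $1\le m<N$, and they have modulus at most $1-5/N^2$. Therefore
$$\max_j|\theta_{K'}^j-s_K|\le\sqrt N\,N^{-5}R'\le N^{-3}.\qquad∎$$

### A.3 Proof of Theorem 1

We apply the Lyapunov function to a moving average of the iterates, which suppresses both noise and heterogeneity. The algorithm never computes this average. Let
$$\xi=(d/N)^{1/4},\qquad b=\lceil\xi N\rceil,\qquad u_k(j)=\frac1b\sum_{i=0}^{b-1}\theta_k^{j+i}.$$
Averaging commutes with $Q_k$ and with $D$. Thus $\|Du_k\|\le\|D\Theta_k\|$, and
$$u_k=Q_ku_{k-1}-\alpha\omega_k\big(\nabla f(u_{k-1})+r_k\big),\qquad r_k(j)=\frac1b\sum_{i=0}^{b-1}\mathbf g_k(j+i)-\nabla f(u_{k-1}(j)).\tag{11}$$
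Writing the difference of two models in a window as a sum of increments gives
$$\|\Theta_k(\cdot+i)-u_k\|\le b\,\|D\Theta_k\|\qquad(0\le i<b).\tag{12}$$

**Lemma 3.** *For $1\le k\le K$, we have $\|r_k\|\le2h$ and $\mathbb E\|r_k\|\lesssim\xi N/\sqrt k$.*

*Proof.* The first claim is immediate. For the second, let $f_j$ be the loss placed at position $j$. Then $r_k(j)$ is the sum of the averages, over $0\le i<b$, of three terms:
$$\mathbf g_k(j+i)-\nabla f_{j+i}(\theta_{k-1}^{j+i}),\qquad \nabla f_{j+i}(\theta_{k-1}^{j+i})-\nabla f_{j+i}(u_{k-1}(j)),\qquad(\nabla f_{j+i}-\nabla f)(u_{k-1}(j)).$$

By Assumption 2, the first average has second moment at most $h^2/b\lesssim\xi^2$. By (12) and Proposition 1, the second has norm at most $\gamma b\|D\Theta_{k-1}\|\lesssim\xi N/\sqrt k$.

The point $u_{k-1}(j)$ depends on the order of the losses, so we bound the third average uniformly, by
$$Y_j=\sup_{|\theta|\le R'}\Big|\frac1b\sum_{i<b}\nabla f_{j+i}(\theta)-\nabla f(\theta)\Big|.$$
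Take a $\xi$-net of the ball with at most $(3R'/\xi)^d$ points, and a $\frac12$-net of the unit sphere with at most $5^d$ points. Let $X_j$ be the maximum, over $\theta$ and $e$ in these nets, of
$$\Big|e\cdot\Big(\frac1b\sum_{i<b}\nabla f_{j+i}(\theta)-\nabla f(\theta)\Big)\Big|.$$
Then $Y_j\le2X_j+2\gamma\xi$. By Assumption 3, the losses in a window are a sample without replacement. Hoeffding's inequality and a union bound give
$$\mathbb EX_j^2\le Ch^2\,\frac db\,\log\frac{15R'}\xi\lesssim\xi^2,$$
where we used $d/b\le\xi^3$. So $\mathbb EY_j^2\lesssim\xi^2$. Since $1\lesssim N/\sqrt k$, the three bounds prove the lemma. ∎

If all losses are equal, the third term vanishes. This is the only place where $d$ enters, so in that case we take $\xi=N^{-1/4}$.

Label the positions by $j\in(-N/2,N/2]$ so that the seed occupies all $|j|\le pN/2-1$. Write $V_k=V_{w_k,\eta_k}(u_k)$ and $\theta^\dagger=\Phi_T(\theta^\circ)$.

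**Lemma 4.** $\mathbb EV_{k_0}\le f(\theta^\dagger)+14\kappa^{-2}+M^C\xi$.

*Proof.* **Step 1: the middle of the seed follows the gradient flow.** Let $\bar\alpha=T/k_0$, which equals $\alpha\omega_k$ in the first phase. Define $y_0=\theta^\circ$ and $y_k=y_{k-1}-\bar\alpha\nabla f(y_{k-1})$. The standard error bound for Euler's method gives
$$|y_{k_0}-\theta^\dagger|\le\bar\alpha he^{\gamma T}\lesssim N^{-2}.$$

Put $e_k(j)=|u_k(j)-y_k|$ and $P=(Q_1+\bar\alpha\gamma I)/(1+\bar\alpha\gamma)$. The matrix $P$ describes a symmetric random walk with steps in $\{-1,0,1\}$. By (11),
$$e_k\le(1+\bar\alpha\gamma)Pe_{k-1}+\bar\alpha|r_k|$$
pointwise for $k\le k_0$. Since $e^{\gamma T}\le\kappa$,
$$e_{k_0}\le\kappa P^{k_0}e_0+\kappa\bar\alpha\sum_{k=1}^{k_0}P^{k_0-k}|r_k|.\tag{13}$$

We have $e_0\le2R$. Also $e_0(j)=0$ for $|j|\le pN/4$, because $b\le pN/4$. Let $J=\{j:|j|\le pN/8\}$. On $J$, Hoeffding's inequality for the walk bounds the first term of (13) by
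$$4\kappa R\,e^{-p^2N^2/(128k_0)}\le4\kappa^2e^{-A/256}\le4\kappa^{-5}.$$
The matrix $P$ does not increase $\|\cdot\|$. So by Lemma 3, the second term of (13) has expected norm $\lesssim\xi N/\sqrt{k_0}\lesssim\xi$.

**Step 2: the weighted loss.** Since $t_{k_0}\le p^2/(3A)$, the Gaussian $\varphi_{t_{k_0}}$ has mass at most $2e^{-3A/256}$ outside $[-p/8,p/8]$. Riemann sums of $W$ have error $\lesssim1/N$. Therefore
$$\langle w_{k_0}\rangle\le1+2\delta,\qquad\langle w_{k_0}\mathbf 1_{J^c}\rangle\le2\delta,\qquad\max w_{k_0}\le2+t_*^{-1/2}\le\kappa^2,$$
where the last step holds for $\kappa_0$ large.

The points $u_{k_0}(j)$ and $\theta^\dagger$ have norm at most $R+hT\le2\kappa^2$, so their losses are at most $3\kappa^3$. Use this bound off $J$, and use $f(u)\le f(\theta^\dagger)+h|u-\theta^\dagger|$ on $J$. By Step 1,
$$\mathbb E\langle w_{k_0}f(u_{k_0})\rangle\le(1+2\delta)f(\theta^\dagger)+6\delta\kappa^3+8\kappa^{-4}+M^C\xi\le f(\theta^\dagger)+13\kappa^{-2}+M^C\xi.$$

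**Step 3: the weighted disagreement.** By (10), for $\kappa_0$ large,
$$\|Du_{k_0}\|^2\le\frac{(2R+4hT)^2}{k_0}\le\frac{36A\kappa^6}{N^2}\le\frac{\kappa^7}{N^2}.$$
Also $\eta_{k_0}\ge3\kappa^{11}/N^2$. Hence $\mathcal D_{w_{k_0}}(u_{k_0})/(2\eta_{k_0})\le\kappa^{-2}$, and the lemma follows. ∎

**Proof of Theorem 1.** Let $k_0<k\le K$. Then $\alpha\omega_k=c_k\eta_k$, so (11) has the form required by Lemma 1. Apply that lemma with $w_k,\eta_k,c_k,\nu_k$. Lemma 2(a) supplies its hypothesis, and also gives $\mathcal D_{w_{k-1}}\ge(1-\nu_k/3)\mathcal D_{w_k}$. We obtain
$$\begin{aligned}V_k-V_{k-1}\le{}&\big\langle(w_k-w_{k-1}-c_k\Delta w_k)\,f(u_{k-1})\big\rangle+\frac12\Big[\frac{1+\nu_k}{\eta_k}-\frac{1-\nu_k/3}{\eta_{k-1}}\Big]\mathcal D_{w_k}(u_{k-1})\\&+\frac{\eta_k}2\langle w_k|r_k|^2\rangle+\max|Dw_k|\,\big(\|r_k\|\,\|Du_{k-1}\|+\gamma\|Du_{k-1}\|^2\big).\end{aligned}$$

The square bracket is nonpositive by Lemma 2(c), because $(1+2\nu)(1-\nu/3)\ge1+\nu$ for $0\le\nu\le1$. For the other terms, Proposition 1 and (4) give $0\le f(u_{k-1})\lesssim1$ and $\|Du_{k-1}\|\lesssim1/N$. Together with Lemma 2(b) and $\|r_k\|\le2h$, this yields
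$$V_k-V_{k-1}\lesssim N^{-2}\big(\|r_k\|+N^{-1}\big).$$
In this range of $k$, Lemma 3 gives $\mathbb E\|r_k\|\lesssim\xi$. Summing over at most $K\lesssim N^2$ steps,
$$\mathbb EV_K\le\mathbb EV_{k_0}+M^C\xi.$$

Since $w_K\ge1$ and $f\ge0$, we have $\langle f(u_K)\rangle\le V_K$. By (12) and Proposition 1,
$$\langle f(\Theta_K)\rangle-\langle f(u_K)\rangle\le hb\,\|D\Theta_K\|\lesssim\xi.$$
Lemma 4 now gives
$$\mathbb E\langle f(\Theta_K)\rangle\le f(\theta^\dagger)+14\kappa^{-2}+M^C\xi.$$
By (2), $\xi\le M^{-C_0/4}$. For $\kappa_0$ and $C_0$ large, the last two terms sum to at most $1/\kappa\le\varepsilon$. ∎

### A.4 Proof of Theorem 2

(a) Condition on $x_1,\dots,x_n$. Each is a $p$-seed, since $\lfloor N/n\rfloor\ge N/(2n)$. The function $f$ does not depend on the order of the losses, so neither does the index minimizing $f(\Phi_T(x_i))$. Apply Theorem 1 to that seed and take expectations.

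(b) Let $\sigma=\varepsilon/(2hR)$. Shrink the ball of radius $R$ toward $\theta_*$ by the factor $\sigma$. The resulting set lies in the ball and has relative volume $\sigma^d$. All its points are within $\varepsilon/h$ of $\theta_*$, so they have loss at most $f_*+\varepsilon$.

The probability that every $x_i$ misses this set is at most $e^{-n\sigma^d}\le\sigma$. On that event the excess loss is at most $2hR$. So $\mathbb E\min_if(x_i)\le f_*+2\varepsilon$, and (a) gives the claim. For the smallest admissible $\kappa$, both $\log\kappa$ and $\log(2/p)$ are $O(d\log\Lambda)$. This gives the bounds on $N$ and $K'$.

(c) By convexity of the norm and the growth condition,
$$|s_K-\theta_*|\le\langle|\Theta_K-\theta_*|\rangle\le\zeta+\frac{\langle f(\Theta_K)\rangle-f_*}{H}.$$
Take expectations and apply Proposition 1. ∎

### A.5 Proof of Theorem 3

We construct a closed convex set of bad configurations that is preserved by averaging and, separately, by gradient steps. No schedule can leave such a set.

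**Step 1: the loss.** Let $a=\sqrt\rho/4$ and $\beta=a/128$. Let $f'$ be the piecewise linear function through the points
$$(-1,-1),\quad(0,0),\quad(\tfrac18,\tfrac a8),\quad(1-a,\tfrac a8),\quad(1-\tfrac a2,-1),\quad(1,0),\quad(2,1),$$
extended as a constant on each side of $[-1,2]$. Set $f(1)=0$.

Then $|f'|\le1$, and $f'$ is Lipschitz with constant $\gamma=3/a$. The only local minima of $f$ are $0$ and $1$, and $\int_0^1f'\le a/8-a/2$. So $1$ is the unique global minimizer, and
$$f(\theta)\ge f(0)\ge3a/8\qquad(0\le\theta\le1-a).\tag{14}$$

**Step 2: a capacity estimate.** Call a nonempty set $S$ of agents *small* if $|S|\le\beta^2\rho N/8$. For such a set define
$$Z(S)=\{j:(\Pi^t\mathbf 1_S)(j)\le\beta\text{ for all integers }t\ge0\}.$$
This set is disjoint from $S$, and it shrinks as $S$ grows. Let $s=|S|/N\le\beta/2$. Then
$$\sum_{t\ge0}\sum_j\big((\Pi^t\mathbf 1_S)(j)-s\big)^2\le\frac{|S|}{1-\lambda^2}\le\frac{|S|}\rho.$$
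Every $j\notin Z(S)$ contributes at least $\beta^2/4$ to this sum. Hence $|Z(S)|\ge N/2\ge|S|$.

Define
$$\operatorname{cap}(S)=\min\{v^\top(I-\Pi)v:\ v=1\text{ on }S,\ v=0\text{ on }Z(S)\}.$$
Truncation to $[0,1]$ does not increase the quadratic form, so there is a minimizer $v_S$ with values in $[0,1]$. It satisfies $\Pi v_S=v_S$ outside $S\cup Z(S)$. Testing with $\mathbf 1_S$ gives $\operatorname{cap}(S)\le|S|$. If $\bar v$ is the mean of $v_S$, the spectral gap gives
$$\operatorname{cap}(S)\ge\rho\big(|S|(1-\bar v)^2+|Z(S)|\,\bar v^2\big)\ge\rho|S|/2.\tag{15}$$

**Step 3: enlarging the seed.** We claim that there is a small set $S\supseteq S_0$ with $v_S\le1-2a$ outside $S$. The hypothesis on $|S_0|$ implies
$$5|S_0|/\rho\le\beta^2\rho N/8.$$
Start with $S=S_0$. While some $j\notin S$ has $v_S(j)>1-2a$, add it to $S$. We show by induction that
$$|S|\le4|S_0|/\rho,\qquad\operatorname{cap}(S)\le|S_0|+\rho|S|/4.\tag{16}$$

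Both bounds hold at the start. Suppose they hold for $S$, and let $S'=S\cup\{j\}$. Then $|S'|\le5|S_0|/\rho$, so $S'$ is small. Since $v_S(j)>0$, we have $j\notin Z(S)$, and so $((I-\Pi)v_S)(j)=0$.

Raise the $j$th entry of $v_S$ to $1$. The result is admissible for $S'$, because $Z(S')\subseteq Z(S)$. The quadratic form increases by at most $(2a)^2=\rho/4$. This gives the second bound in (16) for $S'$, and (15) then gives the first. The process ends after finitely many additions, which proves the claim.

**Step 4: an invariant set.** Fix this $S$. Put $Z=Z(S)$ and $\psi=(1+v_S)/2$. Then $\psi=1$ on $S$, $\psi=1/2$ on $Z$, and $\Pi\psi=\psi$ elsewhere. Moreover, $\psi\le1-a$ outside $S$. Define the closed convex set
$$\mathcal I=\big\{\Theta\in[0,1]^N:\ \Theta\le\psi,\ \text{ and }(\Pi^t\Theta)(j)\le\tfrac12\text{ for all }j\in Z,\ t\ge0\big\}.$$
It contains $\Theta_0$, since $\Theta_0\le\psi$ and $\Pi^t\Theta_0\le\frac14+\beta$ on $Z$.

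*Averaging preserves $\mathcal I$.* Let $\Theta\in\mathcal I$. The last condition clearly passes to $\Pi\Theta$. Also $\Pi\Theta\le1=\psi$ on $S$, $\Pi\Theta\le\frac12=\psi$ on $Z$, and $\Pi\Theta\le\Pi\psi=\psi$ elsewhere. So $\Pi\Theta\in\mathcal I$. Iterating and taking a limit, $\Pi^\tau\Theta\in\mathcal I$ for all $\tau\le\infty$.

*Gradient steps preserve $\mathcal I$.* Let $\Theta\in\mathcal I$ and $\Theta'=\Theta-\alpha f'(\Theta)$ with $0\le\alpha\le1/\gamma$. The map $\theta\mapsto\theta-\alpha f'(\theta)$ is nondecreasing and fixes $0$ and $1$, so $\Theta'\in[0,1]^N$. Outside $S$ the entries of $\Theta$ lie in $[0,1-a]$, where $f'\ge0$, so they do not increase. Thus $\Theta'\le\psi$.

Now fix $j\in Z$ and $t\ge0$. Let $\mu$ be row $j$ of $\Pi^t$, a probability vector with $\mu(S)\le\beta$. Put $m=\sum_i\mu_i\theta^i\le\frac12$. There are two cases.

- If $m\le\frac14$, only entries in $S$ can increase, each by at most $1$. So $(\Pi^t\Theta')(j)\le\frac14+\beta\le\frac12$.
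- If $m>\frac14$, the set $\{i:\theta^i\ge\frac18\}$ has $\mu$-mass at least $\frac18$. At least $\frac1{16}$ of this mass lies outside $S$, and there $f'(\theta^i)=a/8$. Hence $\sum_i\mu_if'(\theta^i)\ge a/128-\beta=0$, and $(\Pi^t\Theta')(j)\le m\le\frac12$.

Therefore $\Theta'\in\mathcal I$.

**Step 5: conclusion.** Each update (3) is a convex combination of an averaging step and a gradient step. So $\Theta_k\in\mathcal I$ for every $k$.

Every agent outside $S$ therefore stays in $[0,1-a]$, and $|S|\le N/3$. By (14), the average loss is at least $\frac23\cdot\frac{3a}8=\sqrt\rho/16$. Letting $t\to\infty$ in the definition of $\mathcal I$ gives $s_k\in[0,\frac12]$, so (14) also gives $f(s_k)\ge\sqrt\rho/16$. ∎
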